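\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{assm}{Assumption}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\Loss}{\mathcal L}
\newcommand{\NC}{\mathcal N}
\newcommand{\xh}{\hat x}
\newcommand{\xt}{\tilde x}
\newcommand{\ah}{\hat\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Regret Theoretic Approach to Noncooperative Game Design\\ without Time-Scale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how prices can lead the players of a noncooperative game to maximum social welfare when the designer knows neither their utilities nor the way they learn. The game is smooth and strongly monotone on a compact convex set, and the welfare has an inner maximum that is its only critical point. The designer observes, without error, the actions and the value of the welfare at some of the profiles played.

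One linear pricing mechanism is shown to bring gradient play to the maximum from every initial condition, for every pricing gain and all player speeds. It needs neither the time-scale separation nor the sensitivity and gradient information of a theorem of Alpcan, Pavel, and Stefanovic. If the Hessian of the welfare at the maximum is nonsingular, the convergence is exponential, and a guarantee holds with no model of the players at all. Along every trajectory, the welfare lost up to time $T$ is at most $C(1+R(T))$, where $R$ is the linearized regret of the players against constant actions and $C$ does not depend on the trajectory. Linear dependence on $R$ is the best possible with bounded prices. The earlier mechanism, at any fixed gain, can lose welfare at a constant rate even when $R$ is bounded. Given curvature bounds and a lower bound on the distance from the maximum to the boundary, a variant with quadratic prices extends the loss bound to non-monotone games whose global maximum is unique, inner, and nondegenerate.
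\end{abstract}

\section{Introduction}\label{sec:intro}

Users of a shared resource who pursue their own objectives rarely reach an efficient outcome. Prices can correct this, but the right prices depend on private utilities and have to be found while the users are themselves adapting. Alpcan, Pavel, and Stefanovic~\cite{aps} posed this as a feedback problem and proposed the law
\begin{equation}\label{e:old}
\dot\alpha=k_0\,H(\alpha)^T\nabla\U(x),
\end{equation}
where $\U$ is the social welfare and $H$ is the Jacobian of the Nash equilibrium (NE) with respect to the prices $\alpha$. Their main result \cite[Theorem V.2]{aps} states that the actions converge to the inner maximum of a strictly concave welfare. It assumes that the players follow their gradients, that the game Jacobian is positive definite, that $H$ is known and nonsingular, and that $k_0$ is small enough to separate the two time-scales.

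Later work has relaxed parts of these hypotheses. The required separation is quantified in~\cite{hauswirth}. It is dispensed with in~\cite{bianchi} under a dominance condition, with the sensitivity still known. Two-time-scale mechanisms replace $H$ by the game Jacobian~\cite{liu}, by marginal externalities~\cite{maheshwari}, or by the welfare gradient alone~\cite{vasileiou}. The last two allow general update rules, provided these are stable at frozen prices and faster than the designer. When the desired outcome is known, integral prices enforce it on gradient players~\cite{shakarami,chandak}. When only values of the objective are observed, Roth, Ullman, and Wu~\cite{roth} search over target actions and induce each target by an inner price loop, with users who answer each price by a best response or an equilibrium. Arbitrary \textbf{no-regret learners} have been steered in finite games, both known~\cite{steering} and unknown~\cite{paying,yorulmaz}. For unknown games, the average optimality gaps obtained there are of order $T^{-1/4}$ up to logarithms, and the designer sends signals to the players. In~\cite{paying} the players must have low regret separately for each signal. This is needed because a learner can build up negative regret during one experiment and spend it on ignoring the next.

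The \textbf{main contribution} of this paper is a linear pricing mechanism that uses only observed actions and welfare values, sends no signals, and satisfies
\[
\text{welfare lost up to time }T\ \le\ C\,\bigl(1+\text{regret of the players up to time }T\bigr)
\]
along \textit{every} trajectory of play (Theorem~\ref{thm:main}). The game is assumed smooth and strongly monotone, and the welfare maximum is assumed inner, nondegenerate, and the only critical point. Players with bounded regret therefore cause a finite total loss, and players with regret $O(\sqrt T)$ cause an average loss $O(T^{-1/2})$. The key step is Theorem~\ref{thm:track}. Under integral prices, moving an inner target by a distance $h$ enlarges the regret available to the players by a factor of only $1+O(h)$. An infinite sequence of experiments of finite total length thus costs only a constant factor.

Regret is meant here in the linearized sense, which is what gradient-type learning algorithms guarantee. As in~\cite{aps}, measurements are exact and strategic manipulation of the designer is not considered. The constant $C$ can be very large, although the leading coefficient for unbounded sublinear regret is polynomial in the problem data. The finite games of~\cite{steering,paying,yorulmaz} form a different class, and the results there are not subsumed. The architecture of an outer search and an inner price loop is taken from~\cite{roth}. Ending an experiment by an event is an idea from extremum seeking~\cite{poveda}, and the link between bounded regret and passivity is also known~\cite{abdelraouf}.

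As an \textbf{additional contribution}, the convergence asserted in \cite[Theorem V.2]{aps} is obtained with the new mechanism for every pricing gain and all player speeds, even if the maximum is degenerate. It is exponential if the maximum is nondegenerate (Theorem~\ref{thm:grad}). In the nondegenerate case, some prior bounds on the game also allow the designer to handle non-monotone games and welfare functions with other critical points.

Section~\ref{sec:model} gives the model. Section~\ref{sec:static} treats the static search for the maximum, and Section~\ref{sec:dynamic} the control of the players toward a moving target. Section~\ref{sec:design} combines the two, and Section~\ref{sec:conclusion} concludes.

\section{Game Model and Problem Formulation}\label{sec:model}

Consider $N$ players who choose a profile $x=(x_1,\dots,x_N)\in\Omega\subset\Real^N$ and have utilities $U_i(x)$. Write
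\[
f(x):=\Bigl(\frac{\partial U_i}{\partial x_i}(x)\Bigr)_{i=1}^N,\qquad \U(x):=\sum_i U_i(x).
\]
The Euclidean norm is denoted by $|\cdot|$, closed balls by $B(z,\rho)$, and the normal cone of a convex set $Z$ by $\NC_Z$.

\begin{assm}\label{a:smooth}
The set $\Omega$ is convex and compact with nonempty interior, and each $U_i$ is twice continuously differentiable on a neighborhood of $\Omega$.
\end{assm}

Let $D$ be the diameter of $\Omega$, and let $L$ and $\ell$ be Lipschitz constants of $f$ and $\nabla\U$ on $\Omega$. The designer maintains prices $\alpha\in\Real^N$ and a target $r\in\Omega$. For a constant $c\ge0$, the costs and their pseudo-gradient are
\begin{equation}\label{e:cost}
J_i=\alpha_ix_i+\frac c2(x_i-r_i)^2-U_i(x),\qquad q=\alpha+c(x-r)-f(x).
\end{equation}
The principal case is $c=0$, where pricing is linear and the players never see $r$.

\begin{assm}\label{a:mono}
There is $m>0$ such that $\ip{f(z)-f(x)+c(x-z)}{x-z}\ge m|x-z|^2$ for all $x,z\in\Omega$.
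\end{assm}

For $c=0$ this is strong monotonicity. It follows by compactness from the positive definiteness of the game Jacobian assumed in~\cite{aps}, evaluated at zero prices. A merely monotone game satisfies it for every $c>0$, and an arbitrary game for $c>L$.

\begin{assm}\label{a:inner}
The welfare $\U$ has a unique maximizer $\xh$ on $\Omega$, and $B(\xh,\rho_0)\subset\Omega$ for some $\rho_0>0$.
\end{assm}
\begin{assm}\label{a:crit}
$\nabla\U(x)\ne0$ for all $x\in\Omega\setminus\{\xh\}$.
\end{assm}
\begin{assm}\label{a:hess}
The Hessian $\nabla^2\U(\xh)$ is nonsingular.
\end{assm}

\textbf{Assumptions \ref{a:smooth}--\ref{a:inner} hold throughout the paper.} The other two are invoked explicitly. A strictly concave welfare with an inner maximum, as in~\cite{aps}, satisfies Assumptions~\ref{a:inner} and~\ref{a:crit}. Put $\ah:=f(\xh)$. For $(\alpha,r)=(\ah,\xh)$ the pseudo-gradient vanishes at $\xh$ and each $J_i$ is convex in $x_i$, so $\xh$ is an NE.

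The welfare gap $\Delta(x):=\U(\xh)-\U(x)$ satisfies $\Delta(x)\le\frac\ell2|x-\xh|^2$. Under Assumption~\ref{a:hess}, Taylor expansion near $\xh$ and compactness elsewhere give a constant $\mu\in(0,\ell]$ for which the first of the inequalities
\begin{equation}\label{e:mu}
\frac\mu2|x-\xh|^2\le\Delta(x)\le\frac1{2\mu}|\nabla\U(x)|^2,\qquad x\in\Omega,
\end{equation}
holds. If Assumption~\ref{a:crit} holds too, $\mu$ is chosen so that both hold. For a strongly concave welfare, $\mu$ can be its modulus.

A \textbf{play} is any right-continuous function $x:[0,\infty)\to\Omega$. With $q(t)$ evaluated along the play and the designer's choices, the \textbf{regret} and the \textbf{welfare loss} are
\begin{equation}\label{e:regret}
R(T):=\max_{0\le t\le T}\ \max_{u\in\Omega}\int_0^t\ip{q(s)}{x(s)-u}\,ds,\qquad
\Loss(T):=\int_0^T\Delta(x(t))\,dt.
\end{equation}
The function $R$ is nonnegative and nondecreasing. If $\Omega$ is a box, the inner maximum is the sum of the individual regrets of the players. Only constant comparators and intervals starting at time $0$ enter the definition.

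\begin{prob}\label{prob}
Knowing $\Omega$, and observing only the play and values of $\U$ along it, how should the designer set prices so that $\Loss$ is small whenever $R$ is?
\end{prob}

One standard fact is used for well-posedness~\cite{brezis}. Let $Z\subset\Real^n$ be closed and convex, $g$ Lipschitz, and $h$ locally integrable. Then $\dot z\in g(z)+h(t)-\NC_Z(z)$ has a unique locally absolutely continuous solution from each $z(0)\in Z$.

\subsection*{Example 1}

\textit{Gradient play} with speeds $\Lambda=\mathrm{diag}(\lambda_i)>0$ is
\begin{equation}\label{e:grad}
\Lambda^{-1}\dot x\in-q-\NC_\Omega(x).
\end{equation}
In the interior of $\Omega$ it reads $\dot x_i=-\lambda_i\,\partial J_i/\partial x_i$, which for $\Lambda=I$ is the model of~\cite{aps}. Since $\ip q{x-u}\le-\frac12\frac d{dt}|\Lambda^{-1/2}(x-u)|^2$ for $u\in\Omega$, its regret is at most $D^2/(2\min_i\lambda_i)$.

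On a box, each player may use a different rule. A player who chooses $x_i(t)$ to minimize $u\int_0^tq_i+h_i(u)$, with $h_i$ continuous and strongly convex, has regret at most $\max h_i-\min h_i$~\cite{kwon}. A player who updates at integer times $n$ by online gradient descent with steps $n^{-1/2}$ has regret $O(\sqrt T)$ if $q$ is bounded~\cite{zinkevich}.

\section{Static Search for the Social Maximum}\label{sec:static}

Suppose for now that the designer can have the players visit any small ball. A \textbf{search rule} issues probes $(r_j,\eps_j)$, $j=0,1,\dots$, with $\eps_j>0$ and $B(r_j,\eps_j)\subset\Omega$. After each probe it receives an arbitrary \textit{response} $w_j\in B(r_j,\eps_j)$ and the number $\U(w_j)$. The rule is \textbf{convergent} if $r_j\to\xh$ for all responses. It is \textbf{regular} if there are constants $K$ and $M$, independent of the responses and of any starting point, such that
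\begin{equation}\label{e:regular}
|r_j-\xh|\le K\eps_j,\qquad\sum_{i\ge j}\eps_i\le M\eps_j\qquad\text{for all }j.
\end{equation}
The tail sums in \eqref{e:regular} contract by the factor $1-1/M$ at each step. Hence $\eps_j$ decays geometrically, and a regular rule is convergent.

The first rule is compass search with sufficient increase~\cite{kolda,konecny}. It is adapted here to inexact responses and to the boundary of $\Omega$.

\medskip\noindent\textbf{Rule 1.} Let $\theta:=1/(2\sqrt N)$. Start with step $\delta=1$ and any incumbent $y\in\Omega$ of known welfare. In each round, probe the following targets with tolerance $\eps=\theta\delta$:
\begin{itemize}
\item the $2N$ points $y\pm\delta\mathbf e_i$, where $\mathbf e_i$ are the unit vectors, if $B(y,2\delta)\subset\Omega$ (a \textit{local round});
\item otherwise, all $r\in\delta\mathbb Z^N$ with $B(r,\delta)\subset\Omega$, possibly none (a \textit{grid round}).
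\end{itemize}
The round succeeds if some response has $\U(w)\ge\U(y)+\delta^2$, and then $y$ is replaced by a best response of the round. If the round fails, $\delta$ is halved.

\begin{thm}\label{thm:compass}
Under Assumption~\ref{a:crit}, Rule~1 is convergent. If Assumption~\ref{a:hess} also holds, it is regular, and
\begin{equation}\label{e:Kinf}
|r_j-\xh|\le\frac{12N(1+\ell)}\mu\,\eps_j\qquad\text{for all large }j.
\end{equation}
\end{thm}

\begin{proof}
At most $\max_\Omega\Delta/\delta^2$ rounds succeed with step $\delta$. Thus every step $\delta=2^{-n}$ is used and ends in a failure. Let $y_\delta$ be the incumbent at that failure, and put
\[
\Delta_0:=\min\{\Delta(x):x\in\Omega,\ |x-\xh|\ge\rho_0/2\}>0.
\]
If $\delta\le\rho_0/4$ and $\Delta(y)<\Delta_0$, then $B(y,2\delta)\subset B(\xh,\rho_0)$ and the round is local.

Suppose a \textbf{grid round} fails with $\delta\le\rho_0/(1+\sqrt N)$. The lattice point nearest to $\xh$ was probed, and its response is within $(\sqrt N/2+\theta)\delta\le\sqrt N\delta$ of $\xh$. Hence $\Delta(y_\delta)\le(1+N\ell/2)\delta^2$. For small $\delta$ this is less than $\Delta_0$, which would make the round local. So all failures with sufficiently small $\delta$ occur in local rounds.

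Suppose a \textbf{local round} fails, and let $g=\nabla\U(y_\delta)$. Some $v=\pm\mathbf e_i$ has $\ip gv\ge2\theta|g|$. The response $w$ to $y_\delta+\delta v$ satisfies $\ip g{w-y_\delta}\ge\theta\delta|g|$ and $|w-y_\delta|\le3\delta/2$. Therefore
\[
\delta^2>\U(w)-\U(y_\delta)\ge\theta\delta|g|-\tfrac98\ell\delta^2,
\]
and so
\begin{equation}\label{e:fail}
|\nabla\U(y_\delta)|\le a\delta/2,\qquad a:=5\sqrt N(1+\ell).
\end{equation}

By Assumption~\ref{a:crit} and compactness, $y_\delta\to\xh$ as $\delta\to0$, uniformly in the responses and the starting point. The gap $\Delta(y)$ never increases. Hence there is a uniform $\delta_*\in(0,1/2]$ such that all rounds with step at most $2\delta_*$ are local. Moreover $\Delta(y)\to0$, so the incumbents and the targets tend to $\xh$.

Now add Assumption~\ref{a:hess}, and let $\delta\le\delta_*$. By \eqref{e:mu} and \eqref{e:fail}, every incumbent used with step $\delta$ has
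\[
\Delta(y)\le\Delta(y_{2\delta})\le a^2\delta^2/(2\mu),\qquad|y-\xh|\le a\delta/\mu.
\]
So at most $a^2/(2\mu)$ rounds succeed with this step. Since $a/\mu\ge5$, its targets satisfy $|r-\xh|\le\frac65a\delta/\mu$, which is \eqref{e:Kinf}.

The finitely many steps above $\delta_*$ use a uniformly bounded number of probes, each with $|r-\xh|\le D\eps/(\theta\delta_*)$. This proves the first part of \eqref{e:regular}. It also gives a uniform bound $n_*$ on the number of probes per step, and the second part follows with $M=2n_*$.
\end{proof}

The second rule is a branch-and-bound scheme of a familiar type; see, e.g.,~\cite{munos}. It requires valid values of $\ell$ and $\rho_0$, and in return tolerates other critical points.

\medskip\noindent\textbf{Rule 2.} Let $S_0:=\{x:B(x,\rho_0)\subset\Omega\}$. At stage $n\ge0$ put $\eps=2^{-n}\rho_0$. Probe, with tolerance $\eps$, a maximal subset of $S_n$ whose points are more than $\eps$ apart. Keep the targets whose response has welfare within $2\ell\eps^2$ of the best of the stage. Let $S_{n+1}$ consist of the points of $S_n$ within distance $\eps$ of a kept target.

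\begin{thm}\label{thm:global}
Under Assumption~\ref{a:hess}, Rule~2 is regular.
\end{thm}

\begin{proof}
Clearly $\xh\in S_0$. If $\xh\in S_n$, some target is within $\eps$ of $\xh$, and its response has $\Delta\le2\ell\eps^2$. That target is kept, so $\xh\in S_{n+1}$. The response to any kept target has $\Delta\le4\ell\eps^2$. The first inequality of \eqref{e:mu} then gives $S_{n+1}\subset B\bigl(\xh,(2+\sqrt{8\ell/\mu})\eps\bigr)$. Thus one can take $K=\max\{D/\rho_0,\,4+2\sqrt{8\ell/\mu}\}$. By comparison of volumes a stage has at most $(2K+1)^N$ probes, so one can take $M=2(2K+1)^N$.
\end{proof}

\section{Dynamic Control of Learning Players}\label{sec:dynamic}

The visits assumed above must be produced by prices. Fix a closed convex price set $\A\supset f(\Omega)$. The choice $\A=\Real^N$ needs no information, and a bound on the marginal utilities allows a bounded $\A$. For an arbitrary gain $k>0$, use the \textbf{integral pricing law}
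\begin{equation}\label{e:price}
\dot\alpha\in k(x-r)-\NC_\A(\alpha),\qquad\alpha(0)\in\A.
\end{equation}
For $\A=\Real^N$ this is $\dot\alpha=k(x-r)$. In general, for almost every $t$,
\begin{equation}\label{e:passive}
\ip{\alpha-\alpha'}{\dot\alpha}\le k\ip{\alpha-\alpha'}{x-r}\quad\forall\alpha'\in\A,\qquad|\dot\alpha|\le k|x-r|.
\end{equation}
The first inequality is the definition of the normal cone. The second holds because the two-sided derivative of a path in $\A$ is orthogonal to the normal cone.

\begin{thm}\label{thm:track}
Let $r(t)=r_j$ on $[t_j,t_{j+1})$, where $0=t_0<t_1<\cdots$ either tends to infinity or ends with an infinite term. Suppose that $B(r_j,\rho)\subset\Omega$ for some $\rho>0$ and all $j$, and that $P:=\sum_j|r_{j+1}-r_j|<\infty$. For any play, with prices given by \eqref{e:price}, put $Y(T):=\int_0^Tq\,dt$ and
\[
E(T):=m\int_0^T|x-r|^2dt+\frac1{2k}|\alpha(T)-f(r(T))|^2+\rho|Y(T)|.
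\]
Then, for all $T\ge0$,
\begin{equation}\label{e:track}
E(T)\le e^{P/\rho}\bigl(R(T)+C_0\bigr),\qquad C_0:=\frac{|\alpha(0)-f(r_0)|^2+L^2D^2}{2k}.
\end{equation}
If $R(T)\to\infty$, then also $\limsup_{T\to\infty}E(T)/R(T)\le1$.
\end{thm}

\begin{proof}
Let $b_j:=\alpha-f(r_j)$ and $I(t):=m\int_0^t|x-r|^2ds$. On $[t_j,t_{j+1}]$ define
\[
\Psi_j(t):=I(t)+\frac{|b_j(t)|^2}{2k}-\int_0^t\ip q{x-r_j}\,ds,\qquad
E_j(t):=I(t)+\frac{|b_j(t)|^2}{2k}+\rho|Y(t)|.
\]
The last integral in $\Psi_j$ compares the whole history with the current target. Put $G_j:=\Psi_j(t_j)$.

\textbf{Between switches}, Assumption~\ref{a:mono} and \eqref{e:passive} give
\[
\ip q{x-r_j}\ge m|x-r_j|^2+\ip{b_j}{x-r_j}\ge\frac d{dt}\Bigl(I+\frac{|b_j|^2}{2k}\Bigr),
\]
so $\Psi_j(t)\le G_j$. Since every point of $B(r_j,\rho)$ is an admissible comparator,
\[
\int_0^t\ip q{x-r_j}\,ds+\rho|Y(t)|=\max_{u\in B(r_j,\rho)}\int_0^t\ip q{x-u}\,ds\le R(t).
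\]
Adding the two bounds yields
\begin{equation}\label{e:between}
E_j(t)\le R(t)+G_j,\qquad t\in[t_j,t_{j+1}].
\end{equation}

\textbf{At a switch} $t=t_{j+1}$, let $h=|r_{j+1}-r_j|$, $\omega_j=h/\rho$, and $A=L^2D^2/(2k)$. Since $|b_{j+1}|\le|b_j|+Lh$,
\begin{align*}
\Psi_{j+1}(t)-\Psi_j(t)&=\ip{Y}{r_{j+1}-r_j}+\frac{|b_{j+1}|^2-|b_j|^2}{2k}\\
&\le\omega_j\Bigl(\rho|Y|+\frac{2L\rho|b_j|+L^2\rho h}{2k}\Bigr)\le\omega_j\bigl(E_j(t)+A\bigr).
\end{align*}
The last step uses $2L\rho|b_j|\le|b_j|^2+L^2\rho^2$, together with $\rho\le D/2$ and $h\le D$. By \eqref{e:between},
\begin{equation}\label{e:recursion}
G_{j+1}\le G_j+\omega_j\bigl(R(t_{j+1})+G_j+A\bigr).
\end{equation}
As $R$ is nondecreasing and $G_0+A=C_0$, induction gives, for every $T\ge t_j$,
\begin{equation}\label{e:gronwall}
R(T)+G_j+A\le\bigl(R(T)+C_0\bigr)\prod_{i<j}(1+\omega_i)\le e^{P/\rho}\bigl(R(T)+C_0\bigr).
\end{equation}
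Together with \eqref{e:between}, this proves \eqref{e:track}.

For the last claim, insert \eqref{e:gronwall} with $T=t_{j+1}$ into \eqref{e:recursion} and sum over the switches. Then \eqref{e:between} becomes
\[
E(T)\le R(T)+G_0+e^{P/\rho}\sum_{j:\,t_{j+1}\le T}\omega_j\bigl(R(t_{j+1})+C_0\bigr).
\]
After division by $R(T)$, each term of the sum tends to zero and is at most $2\omega_j$ once $R(T)\ge C_0$. Dominated convergence completes the proof.
\end{proof}

\begin{rem}
The term $\ip Y{r_{j+1}-r_j}$ is the credit that the players receive when the target moves. Comparators on all sides of the target bound $|Y|$, and hence this credit, by a multiple of the credit they already have. The bound does not involve the time spent at earlier targets, which is why the players never need to be restarted.
\end{rem}

\section{Game Design under Information Constraints}\label{sec:design}

The complete \textbf{mechanism} runs the pricing law \eqref{e:price} at all times and takes its targets from a search rule. Rule~1 starts from $y=x(0)$. With $t_0=0$, the target $r_j$ is held from $t_j$ until
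\begin{equation}\label{e:trigger}
t_{j+1}:=\min\{t\ge t_j+1:\ |x(t)-r_j|\le\eps_j\},
\end{equation}
and the rule then receives $w_j=x(t_{j+1})$ and $\U(w_j)$. By right-continuity the minimum exists if the set is nonempty; otherwise $t_{j+1}=\infty$. A single visit ends a probe, whether or not the players are near equilibrium. With Rule~1, $c=0$, and $\A=\Real^N$, the only prior information used is $\Omega$.

\subsection{Pricing Dynamics under Arbitrary Learning}

\begin{thm}\label{thm:main}
Let Assumptions \ref{a:smooth}--\ref{a:inner} and \ref{a:hess} hold. Let the mechanism use either Rule~1 under Assumption~\ref{a:crit}, or Rule~2. Fix any $k>0$ and $\alpha(0)\in\A$.
\begin{enumerate}
\item There is a constant $C$ such that, for every play and every $T\ge0$,
\begin{equation}\label{e:main}
\Loss(T)\le\frac\ell2\int_0^T|x-\xh|^2dt\le C\bigl(1+R(T)\bigr).
\end{equation}
\item If $R$ is bounded, then $\alpha(t)\to\ah$. If the play is also uniformly continuous, then $x(t)\to\xh$.
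\item If $R(T)\to\infty$ and $R(T)=o(T)$, then Rule~1 gives
\[
\limsup_{T\to\infty}\frac{\Loss(T)}{R(T)}\le\frac{85\,N^2\,\ell\,(1+\ell)^2}{m\,\mu^2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
By Theorems~\ref{thm:compass} and~\ref{thm:global}, the rule is regular. The bounds \eqref{e:regular} remain valid if only finitely many probes are carried out, since the responses can be continued arbitrarily.

1) Put $\rho:=\rho_0/(1+K)$. If $\eps_j\ge\rho$, then $B(r_j,\rho)\subset B(r_j,\eps_j)\subset\Omega$. Otherwise $|r_j-\xh|\le K\rho$, and $B(r_j,\rho)\subset B(\xh,\rho_0)\subset\Omega$. Since $\eps_j\le D/2$, we have $P\le2KM\eps_0\le KMD$ and $\sum_j\eps_j^2\le MD^2$. Thus Theorem~\ref{thm:track} applies, with $P/\rho$ and $C_0$ bounded independently of the play.

During probe $j$,
\[
|x-\xh|\le|x-r_j|+K\eps_j\le(1+K)\max\{|x-r_j|,\eps_j\}.
\]
By \eqref{e:trigger}, the maximum equals $|x-r_j|$ after the first unit of time of the probe. Hence
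\begin{equation}\label{e:sum}
\int_0^T|x-\xh|^2dt\le(1+K)^2\Bigl(\frac{E(T)}m+MD^2\Bigr),
\end{equation}
and \eqref{e:track} gives \eqref{e:main}.

2) By \eqref{e:track} and \eqref{e:main}, $Y$ is bounded and both $x-r$ and $x-\xh$ are square integrable. So are $\dot\alpha$, by \eqref{e:passive}, and $\xi:=f(x)-f(\xh)-c(x-r)$. Integrating the identity $\alpha-\ah=q+\xi$ over $[t,t+\tau]$ gives
\[
\tau|\alpha(t)-\ah|\le2\sup|Y|+\int_t^{t+\tau}\bigl(|\xi|+\tau|\dot\alpha|\bigr)\,ds.
\]
For fixed $\tau$ the integral tends to zero as $t\to\infty$. Dividing by $\tau$ and letting $\tau\to\infty$ shows that $\alpha(t)\to\ah$. A uniformly continuous square integrable function tends to zero, which gives the claim on $x$.

3) Every probe ends. Indeed, if probe $j$ did not, then $E(T)\ge m\eps_j^2(T-t_j-1)$, which contradicts \eqref{e:track} and $R(T)=o(T)$. Hence \eqref{e:Kinf} applies after a finite time. At the cost of an additive constant, $1+K$ in \eqref{e:sum} can then be replaced by $13N(1+\ell)/\mu$. The claim follows from $\limsup E/R\le1$ and $13^2/2<85$.
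\end{proof}

\begin{rem}
The dependence on $R$ in \eqref{e:main} cannot be improved with bounded prices. Take any mechanism that keeps $|q|\le\bar q$, as the present one does when $\A$ is bounded. Players who stay at some $x^0\ne\xh$ until time $T$, and learn only afterwards, have $R(T)\le\bar qDT$ and $\Loss(T)=\Delta(x^0)T$. As $T$ is arbitrary, no bound $\Loss\le\varphi(R)$ with nondecreasing $\varphi(R)=o(R)$ holds for all plays. No optimality is claimed for $C$, which contains the factor $e^{P/\rho}$.
\end{rem}

For a degenerate maximum, a qualitative statement remains true.

\begin{prop}\label{prop:flat}
Let Assumptions \ref{a:smooth}--\ref{a:crit} hold and let the mechanism use Rule~1. If $R(T)=o(T)$, then $r(t)\to\xh$. If in addition $\A$ is bounded, then $\Loss(T)=o(T)$.
\end{prop}

\begin{proof}
If probe $j$ never ended, Theorem~\ref{thm:track} would apply to the finitely many targets used, with $\rho=\min_{i\le j}\eps_i$. This gives the same contradiction as above. Hence $r(t)\to\xh$ by Theorem~\ref{thm:compass}. For bounded $\A$, Assumption~\ref{a:mono} and \eqref{e:passive} give
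\[
\ip q{x-\xh}\ge m|x-\xh|^2+\frac d{dt}\frac{|\alpha-\ah|^2}{2k}-(\operatorname{diam}\A+cD)\,|r-\xh|.
\]
The integral of the left side over $[0,T]$ is at most $R(T)$, so $\int_0^T|x-\xh|^2dt=o(T)$.
\end{proof}

\subsection*{Example 2}

The law \eqref{e:old} admits no bound like \eqref{e:main}, however small the constant gain $k_0>0$ is. Let $\Omega=[-12,12]^2$, $c=0$, and
\[
U_1=x_1-x_1^2/2,\qquad U_2=-x_2^2/2-e^{x_1}.
\]
Assumptions \ref{a:smooth}--\ref{a:hess} hold with $\xh=0$. For $\alpha\in[0,12]\times\{0\}$ the NE $(1-\alpha_1,0)$ is inner and $H=-I$. So \eqref{e:old} coincides with the constant-gain form of the social-gradient law of~\cite{vasileiou}:
\[
\dot\alpha=k_0\,(x_1+e^{x_1}-1,\ x_2).
\]
Start from $\alpha=0$ and let $x_2\equiv0$, so that $q_2\equiv0$ and $q_1=\alpha_1-1+x_1$. Player 1 repeats the following cycle.
\begin{itemize}
\item Play $1$ for the time $T_+=12/(k_0e)$. The price rises linearly to $12$, and $q_1$ has mean $6$.
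\item Play $-1$ for the time $T_-=12/(k_0(2-1/e))$. The price returns to $0$, and $q_1$ has mean $4$.
\item Play $0$ for the time $6T_++4T_-$. The price stays at $0$, and $q_1=-1$.
\end{itemize}
Over one cycle, $\int q_1=0$ and $\int q_1x_1=6T_+-4T_-<0$, since $6/e<2.21$ and $4/(2-1/e)>2.45$. Thus $R$ is bounded while $\Loss$ grows linearly. Under the present mechanism, every play of this game with bounded regret has finite total loss.

\subsection*{Example 3}

The linearization in \eqref{e:regret} matters. Let $\Omega=[-1,1]^2$, $c=0$, and $U_1=U_2=-|x|^2/2-\frac34x_1x_2$, so that $\xh=\ah=0$. Freeze the prices at $\ah$, and let the play alternate between $(1,-1)$ and $(-1,1)$ on unit intervals. Each player has cost $1/4$, while any constant deviation has long-run average cost at least $1/2$. Regret measured in costs is therefore bounded, yet $\Loss(T)=T/2$ at the optimal prices. This is an instance of coarse correlation~\cite{moulin}.

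\subsection{Game and Pricing Dynamics on Arbitrary Time-Scales}

For the gradient players of~\cite{aps}, the convergence holds with no relation between $k$ and $\Lambda$. On each probe, the closed loop is well posed by the fact quoted in Section~\ref{sec:model}, applied to $(\Lambda^{-1/2}x,\alpha)$.

\begin{thm}\label{thm:grad}
Let the players follow \eqref{e:grad}, and let $\Lambda>0$, $k>0$, and $(x(0),\alpha(0))\in\Omega\times\A$ be arbitrary.
\begin{enumerate}
\item Under Assumptions \ref{a:smooth}--\ref{a:crit}, the mechanism with Rule~1 gives $(x(t),\alpha(t))\to(\xh,\ah)$.
\item Under the hypotheses of Theorem~\ref{thm:main}, $|x(t)-\xh|+|\alpha(t)-\ah|=O(e^{-\gamma t})$ for some $\gamma>0$.
\end{enumerate}
\end{thm}

\begin{proof}
The regret is bounded by Example~1. In both cases, therefore, every probe ends as in the proof of Proposition~\ref{prop:flat}, and $r(t)\to\xh$. Let $W_z$ be the Lyapunov function of Proposition~\ref{prop:lyap} in the Appendix. With $z=\xh$,
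\[
\dot W_{\xh}\le-\nu\min\{1,W_{\xh}\}+o(1).
\]
For any $\zeta\in(0,1)$ and all large $t$, this gives $\dot W_{\xh}\le-\nu\zeta/2$ whenever $W_{\xh}\ge\zeta$. Hence $W_{\xh}\to0$, which proves convergence in both cases.

For the \textbf{rate}, apply Proposition~\ref{prop:lyap} with $\rho=\rho_0/(1+K)$ and $z=r_j$ during probe $j$. By the convergence just proved, $W_{r_j}\le1$ throughout that probe for all large $j$. For such $j$, put $Z_j:=W_{r_j}(t_j)+\eps_j$ and $\tau_j:=t_{j+1}-t_j\ge1$. There are constants $C_2,C_3$, independent of $j$, such that
\begin{align}
W_{r_j}(t)&\le e^{-\nu(t-t_j)}Z_j\qquad(t_j\le t\le t_{j+1}),\label{e:r1}\\
\eps_j&\le C_2e^{-\nu\tau_j}Z_j,\label{e:r2}\\
Z_{j+1}&\le e^{-\nu\tau_j}Z_j+C_3\eps_j.\label{e:r3}
\end{align}
Inequality \eqref{e:r1} follows from \eqref{e:lyap} with $r=z$. Inequality \eqref{e:r2} is immediate if $\tau_j=1$. If $\tau_j>1$, continuity of the play gives $|x(t_{j+1})-r_j|=\eps_j$, and \eqref{e:r1} applies. Inequality \eqref{e:r3} holds because $W_z$ is Lipschitz in $z$, while \eqref{e:regular} gives $|r_{j+1}-r_j|\le KM\eps_j$ and $\eps_{j+1}\le M\eps_j$.

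Since $\tau_j\ge1$ and $\eps_j$ decays geometrically, \eqref{e:r3} gives $Z_j=O(e^{-a_1j})$ for some $a_1>0$. Substituting \eqref{e:r2} into \eqref{e:r3} gives $Z_j=O(e^{a_2j-\nu t_j})$ with $a_2=\log(1+C_2C_3)$. A weighted geometric mean of these two bounds eliminates $j$:
\[
Z_j=O(e^{-\gamma t_j}),\qquad\gamma:=\frac{\nu a_1}{a_1+a_2}<\nu.
\]
During probe $j$, the error $|x-\xh|+|\alpha-\ah|$ is at most a constant times $W_{r_j}(t)+\eps_j$. By \eqref{e:r1} and \eqref{e:r2}, it is $O(e^{-\nu(t-t_j)}Z_j)=O(e^{-\gamma t})$.
\end{proof}

\begin{rem}
With $c>L$ and Rule~2, Assumption~\ref{a:mono} is automatic and Assumption~\ref{a:crit} is not used. A designer who knows $L$, $\ell$, and $\rho_0$ thus obtains \eqref{e:main}, and exponential convergence of gradient play, in every game satisfying Assumption~\ref{a:smooth} whose global welfare maximum is unique, inner, and nondegenerate.
\end{rem}

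\section{Conclusion}\label{sec:conclusion}

Integral prices combined with a search over welfare values lead gradient players of any speed to the social maximum of a smooth, strongly monotone game, when that maximum is inner and is the only critical point. If it is also nondegenerate, the cumulative welfare loss is at most an affine function of the linearized regret of the players, whatever rule generates their actions. The designer needs no equilibrium sensitivities, no gradients, and no condition on the pricing gain.

Several questions remain open. The tracking estimate relies on comparators on all sides of the target, so maxima on the boundary require another argument. It is not known whether the exponential factor in $C$ is necessary. Finally, the probes shrink to zero, and noisy measurements or drifting utilities would call for a search that can average and expand again.

\appendix

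This appendix gives the Lyapunov function used in Theorem~\ref{thm:grad}.

\begin{prop}\label{prop:lyap}
Fix $\rho>0$. For each $z$ with $B(z,\rho)\subset\Omega$ there is a function $W_z(x,\alpha)$, Lipschitz in $(x,\alpha,z)$ and bounded above and below by positive multiples of $|x-z|+|\alpha-f(z)|$, such that
\begin{equation}\label{e:lyap}
\dot W_z\le-\nu\min\{1,W_z\}+C_1|r-z|
\end{equation}
almost everywhere along \eqref{e:grad} and \eqref{e:price}. All constants, including $\nu>0$ and $C_1$, are independent of $z$.
\end{prop}

\begin{proof}
Put $\xt=x-z$, $b=\alpha-f(z)$, and $v=r-z$. Let $\sigma=b/\max\{1,|b|\}$ be the projection of $b$ onto the unit ball. Define
\[
\kappa:=\frac k{\min_i\lambda_i},\qquad\beta:=L+c+\kappa,\qquad\eta:=\min\Bigl\{1,\ \rho,\ \frac m{2\kappa+\beta^2}\Bigr\},
\]
\[
W_z:=\Bigl(\frac12\bigl|\Lambda^{-1/2}(\xt+\eta\sigma)\bigr|^2+\frac{|b|^2}{2k}\Bigr)^{1/2}.
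\]
This is a norm of the pair $(\xt+\eta\sigma,b)$. The projection is $1$-Lipschitz and $|\sigma|\le|b|$, which gives the Lipschitz property and the two bounds.

The point $z-\eta\sigma$ lies in $\Omega$, so \eqref{e:grad} gives $\ip{\Lambda^{-1}\dot x}{\xt+\eta\sigma}\le-\ip q{\xt+\eta\sigma}$. By \eqref{e:passive}, $|\dot\sigma|\le k(|\xt|+|v|)$ and $\ip b{\dot b}\le k\ip b{\xt-v}$. Hence
\[
\frac d{dt}W_z^2\le-\ip q{\xt+\eta\sigma}+\eta\kappa(|\xt|+|v|)(|\xt|+|\sigma|)+\ip b{\xt-v}.
\]
Write $q=b+p-cv$ with $p=f(z)-f(x)+c\xt$. Then $\ip p\xt\ge m|\xt|^2$ and $|p|\le(L+c)|\xt|$. The terms $\ip b\xt$ cancel, leaving
\[
\frac d{dt}W_z^2\le-(m-\eta\kappa)|\xt|^2-\eta|b||\sigma|+\eta\beta|\xt||\sigma|+(1+c+\kappa)|v|(|\xt|+|b|).
\]
Since $\beta|\xt||\sigma|\le\frac12\beta^2|\xt|^2+\frac12|b||\sigma|$, the choice of $\eta$ yields
\[
\frac d{dt}W_z^2\le-\frac m2|\xt|^2-\frac\eta2|b|\min\{1,|b|\}+(1+c+\kappa)|v|(|\xt|+|b|).
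\]
One of $|\xt|$ and $|b|$ is at least half their sum. So the first two terms together are at most $-2\nu W_z\min\{1,W_z\}$ for a suitable $\nu>0$. Division by $2W_z$ gives \eqref{e:lyap} where $W_z>0$. Almost everywhere on the set where $W_z=0$, the derivative $\dot W_z$ vanishes and \eqref{e:lyap} is trivial.
\end{proof}

\end{document}
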